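# The Cost of Inserting Objects One at a Time in Active Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether it matters that an active ranking algorithm takes the objects, rather than the pairs, in random order. There are $n$ known points in $\mathbb R^d$, ranked by distance from an unknown reference, and all realizable rankings are equally likely. The algorithm of Jamieson and Nowak inserts the objects in random order and requests only the comparisons it cannot infer. It was claimed to use $O(d\log n)$ comparisons on average for every embedding in general position. We show that its average cost on the least favorable embedding is polynomial in $n$ for every fixed $d\ge2$. In the plane the cost is $n^{2/3}$ up to logarithmic factors. In general the exponent lies between $1-1/d$ and $1-1/(2d-1)$. On the line the cost has order $\log^2 n$. We also show that, in a large enough fixed dimension, some embeddings force $\Omega(n^{1-\epsilon})$ comparisons under every insertion order chosen in advance. By contrast, a random order of the pairs always costs $O(\log n)$ in fixed dimension.

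## 1 Introduction

This paper concerns the number of pairwise comparisons used to learn a ranking of objects with known positions in $\mathbb R^d$. When objects are ranked by distance from a reference point, only about $n^{2d}$ rankings can occur, and most comparisons can be deduced from others. Jamieson and Nowak [1] proposed a simple way to exploit this: shuffle the objects, insert them one at a time, and skip every comparison whose outcome is already determined. Their main theorem [1, Theorem 3] asserts that a uniformly random ranking is then found with $O(d\log n)$ comparisons on average.

Bodini [2] recently observed that a lemma used in that proof is false. He found the asymptotic cost for independently drawn objects, and showed that the coefficient of $\log n$ can grow like $d^{3/2}$. His theorems leave room for the central conclusion of [1], that the cost is logarithmic in $n$ for every embedding in a fixed dimension.

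There is a reason to question that conclusion. The algorithm samples objects, but the geometry is made of hyperplanes, one for each pair. A sample of $m$ objects supplies $\binom m2$ hyperplanes, of which only about $m/2$ can be chosen on disjoint pairs. We ask how much this dependence can cost. The answer is that *sampling objects instead of pairs can raise the average number of comparisons from logarithmic to polynomial, even in the plane.*

### 1.1 Problem statement

A query $q_{i,j}$ asks whether $\theta_i$ precedes $\theta_j$ in an unknown ranking $\sigma$. We keep the two assumptions of [1].

**A1 Embedding:** The objects $\Theta=\{\theta_1,\dots,\theta_n\}\subset\mathbb R^d$ are known. The ranking belongs to the set $\Sigma$ of strict orders obtained by sorting $\|\theta_i-r\|$ for some $r\in\mathbb R^d$. The embedding is in general position, by which we mean that the perpendicular bisectors of the pairs are distinct and $|\Sigma|$ has its generic value $Q(n,d)$.

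**A2 Consistency:** All queries are answered according to $\sigma$.

Embeddings in general position are dense, and $Q(n,d)\asymp n^{2d}$ ([3]; [1, Corollary 1]). Throughout, $d$ is fixed. Implied constants may depend on $d$ but never on the embedding, and $\tilde O$ also hides powers of logarithms. We write $[L]=\{1,\dots,L\}$.

A query is *ambiguous* if both of its answers occur among the rankings in $\Sigma$ that fit the answers received so far.

> **Sequential algorithm [1].** Number the objects in uniformly random order. For $k=2,\dots,n$, and within this for $i=1,\dots,k-1$, request $q_{i,k}$ if it is ambiguous and infer it otherwise.

**Definition 1.** Let $M_n$ be the number of requests an algorithm makes. Its *average query complexity* $\mathbb E_{\mathcal U}[M_n]$ is the mean of $M_n$ over a uniform $\sigma\in\Sigma$ and the algorithm's own randomness. For the sequential algorithm, let $W_d(n)$ be the supremum of this mean over embeddings satisfying A1.

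**Definition 2.** An *insertion procedure* first fixes an order of the objects, which may be random and may depend on the embedding. Then, for $k=2,\dots,n$ in turn, it determines without error the ranking of the set $T_k$ of the first $k$ objects, using only comparisons within $T_k$.

Our bounds on $W_d(n)$, proved in Theorems 1–3, are as follows.

| Dimension | Lower bound | Upper bound |
|---|---|---|
| $1$ | $\Omega(\log^2 n)$ | $O(\log^2 n)$ |
| $2$ | $\Omega(n^{2/3})$ | $\tilde O(n^{2/3})$ |
| $3$ | $\Omega(n^{3/4})$ | $\tilde O(n^{4/5})$ |
| $d\ge4$ | $\Omega(n^{1-1/d})$ | $\tilde O(n^{1-1/(2d-1)})$ |

Thus Theorem 3 of [1] fails in every dimension, however its constant is allowed to depend on $d$. The exponent is $2/3$ in the plane and falls short of $1$ by an amount of order $1/d$ in general. We do not determine its exact value for $d\ge3$. Section 5 shows that choosing the order of the objects carefully is not a general remedy, whereas shuffling the pairs is.

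## 2 Motivation and related work

Jamieson and Nowak showed that individual rankings can require $n-1$ comparisons, and they turned to the uniform distribution on $\Sigma$ in order to discount such cases. Their analysis assumes that a uniform ranking induces a uniform ranking on a random subset [1, Lemma 3]. Bodini [2] gives a three-point counterexample. He also proves $\mathbb E[M_n]=O(\log n)$ when $d\ge2$ and the objects are drawn from a density bounded above and below on a convex body. Our embeddings use several widely separated scales, so they conflict neither with his theorems nor with the experiments of [1]. Nearly optimal worst-case bounds are known when arbitrary linear queries are allowed [4], but those queries are not comparisons between the given objects.

Our problem turns out to concern the number of facets of many cells in an arrangement. The lower bound starts from Erdős's grid, which shows that the Szemerédi–Trotter theorem [5] is tight. The idea of perturbing incidences into facets is due to Edelsbrunner and Welzl [6]. We need two further properties: the facets must survive among *all* bisectors of a point set, and their cells must contain a constant fraction of all rankings.

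In the other direction, the exponent $2/3$ agrees with the planar many-cells bound of Clarkson et al. [7]. For $d\ge3$, the general many-cells bound of Agarwal and Aronov [8] gives nothing beyond the trivial estimate in our range of parameters. We instead use the fact that a small independent sample of bisectors already separates most rankings from one another.

## 3 Geometry of partial rankings

### 3.1 Essential pairs

For $T\subseteq\Theta$, the reference points that rank $T$ as $\sigma$ does form an open polyhedron $C_T(\sigma)$. Call a pair in $T$ *essential* for $(\sigma,T)$ if some ranking in $\Sigma$ differs from $\sigma$ on this pair and on no other pair in $T$. Let $f(\sigma,T)$ be the number of essential pairs.

Essential pairs correspond to the facets of $C_T(\sigma)$. By transitivity they are consecutive in the ranking of $T$, so $f(\sigma,T)<|T|$. An essential pair remains essential in any subset of $T$ that contains it.

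**Lemma 1.** *Assume A1–2. An insertion procedure requests every pair that is essential for some $(\sigma,T_k)$. For the sequential algorithm,*
$$\mathbb E_{\mathcal U}[M_n]\le\sum_{k=2}^n\frac{4(1+\ln k)}{k}\,\mathbb E f(\sigma,T_k).$$

*Proof.* If an essential pair is not requested, two rankings that differ on $T_k$ give identical answers through stage $k$. This proves the first claim.

For the second we use backwards analysis. Condition on $\sigma$ and the set $T_k$. The last object $\theta_k$ lies in an essential pair with probability at most $2f(\sigma,T_k)/k$. If it does not, then $C_{T_k}(\sigma)=C_{T_{k-1}}(\sigma)$ and stage $k$ makes no request.

Now condition on $\theta_k$ as well. By transitivity, $q_{i,k}$ is requested only if $\theta_i$ is adjacent to $\theta_k$ in the ranking of $\{\theta_1,\dots,\theta_i,\theta_k\}$. This has probability at most $2/i$. Summing over $i<k$ completes the proof. ∎

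### 3.2 Rankings from affine scores

It is easier to design affine functions than distances. Write points of $\mathbb R^d$ as $y=(x,z)$ with $x\in\mathbb R^{d-1}$.

**Lemma 2.** *Let $F_i(x,z)=s_i\cdot x+e_iz+c_i$ for $i\in[n]$, with each $e_i\in\{0,1\}$. There is an embedding satisfying A1 for which $\Sigma$ contains every strict order of $F_1(y),\dots,F_n(y)$ that occurs for some $y$.*

*Proof.* Put $\theta_i=\big(-\epsilon s_i,\ (1-2e_i)(1+\epsilon c_i)\big)$ and $r=(x,\epsilon z/2)$. For fixed $(x,z)$, as $\epsilon\to0$,
$$\|\theta_i-r\|^2=\|r\|^2+1-\epsilon z+2\epsilon F_i(x,z)+O(\epsilon^2).$$
Choose one point $y$ for each of the finitely many strict orders. A small $\epsilon>0$ realizes all of them. They persist under small movements of the objects, so the embedding can be put in general position. ∎

### 3.3 Lower bounds on query complexity

Let $\gamma_2=2/3$, $\gamma_3=3/4$, and $\gamma_d=1-1/d$ for $d\ge4$. Write $\operatorname{den}(s)$ for the least common denominator of a rational vector $s$. Given a large prime $P$, define a set of slopes
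$$S=\begin{cases}\{s\in([0,1]\cap\mathbb Q)^{d-1}:\operatorname{den}(s)\le P\},& d=2,3,\\[2pt] \{p/P:\ p\in[P-1]^{d-1}\},& d\ge4.\end{cases}$$
Call a grid point $w=(x,z)\in[L]^d$ *good* if $|(s-s')\cdot x|\ge1$ for all distinct $s,s'\in S$. The following counting lemma is proved in Appendix A.1.

**Lemma 3.** *There is an integer $L\asymp P|S|$ such that $|S|\asymp L^{\gamma_d}$ and at least half of the points of $[L]^d$ are good.*

We now list $O(L)$ scores, depending on small numbers $\tau,\eta\in(0,1)$, and identify each score with its object under Lemma 2.

* The **core** consists of
$$a_{s,j}(y)=z+s\cdot x+\frac{j}{\operatorname{den}(s)}+\tau(1+\|s\|^2)\qquad(s\in S,\ 0\le j<\operatorname{den}(s))$$
and the constants $b_l(y)=l$ for $l\in[dL]$.
* For each $i\in[d]$, **gauge** $i$ consists of $L$ *markers* and $L$ *ticks*,
$$\mu_{i,u}(y)=10dLi+y_i-u,\qquad \xi_{i,v}(y)=10dLi+\eta v\qquad(u,v\in[L]).$$

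On $[0,L+1]^d$ these $d+1$ blocks take values in disjoint intervals, so comparisons between blocks never change there. For $w,v\in[L]^d$ put
$$y_{w,v}=w+\eta\big(v-(\tfrac12,\dots,\tfrac12)\big),\qquad \Lambda_w=\{\mu_{1,w_1},\dots,\mu_{d,w_d}\}.$$

The gauges place $L^d$ rankings very close to each grid point $w$. All the hyperplanes that separate these rankings involve the $d$ markers in $\Lambda_w$. Until one of those markers arrives, the algorithm sees only a surrounding cell of the core, which has many facets.

**Lemma 4.** *For suitable $\tau$ and $\eta$, the points $y_{w,v}$ with $w$ good give distinct strict rankings $\sigma_{w,v}$. For each good $w$ there are distinct core pairs $e(w,s)$, $s\in S$, that are essential for $(\sigma_{w,v},\Theta\setminus\Lambda_w)$ for every $v$.*

*Proof.* Fix a good $w=(x,z)$, and first set $\tau=0$. No two scores $a_{s,j}(w)$ are equal, because $w$ is good and the offsets $j/\operatorname{den}(s)$ lie in $[0,1)$. For each $s$, exactly one $j$ makes $a_{s,j}(w)$ an integer, namely $l=z+\lceil s\cdot x\rceil\in[dL]$. Let $e(w,s)=\{a_{s,j},b_l\}$. These pairs are the only ties in the core at $w$.

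Choose $0<\rho<\min_{s\ne s'}\|s-s'\|^2$. For $\tau>0$ and $s_0\in S$, define the *witness*
$$w^{s_0}=w+\tau\big(-2s_0,\ \|s_0\|^2-1-\rho\big).$$
For the pair $e(w,s)$,
$$(a_{s,j}-b_l)(w)=\tau(1+\|s\|^2)>0,\qquad (a_{s,j}-b_l)(w^{s_0})=\tau\big(\|s-s_0\|^2-\rho\big).$$
The last quantity is negative for $s=s_0$ and positive otherwise.

Take $\tau$ so small that, for every good $w$, all other core comparisons keep their signs at $w$ and at its witnesses, and $\|w^{s_0}-w\|_\infty<1/4$. The core rankings at $w$ and $w^{s_0}$ then differ exactly on $e(w,s_0)$. Next take $\eta<1/(4L+4)$ so small that the core has the same ranking at every $y_{w,v}$ as at $w$.

The full ranking at $y_{w,v}$ is strict. In gauge $i$, the number of marker–tick pairs in which the marker has the larger score is $(w_i-1)L+v_i-1$. Hence the ranking determines $(w,v)$.

Once $\Lambda_w$ is removed, the order within each gauge is constant on the cube $\|y-w\|_\infty<1/4$. So on $\Theta\setminus\Lambda_w$ the rankings at $y_{w,v}$ and $w^{s_0}$ differ only on $e(w,s_0)$. Moving the witness slightly removes any ties involving $\Lambda_w$, and Lemma 2 then places both rankings in $\Sigma$. ∎

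**Theorem 1.** *For every $d\ge2$, $W_d(n)=\Omega(n^{\gamma_d})$. The same bound holds for every insertion procedure that uses a uniformly random order.*

*Proof.* Take the largest prime $P$ for which the construction has at most $n$ scores, and add distinct negative constants until there are $n$. By Bertrand's postulate, $L\asymp n$.

Under $\sigma_{w,v}$, Lemmas 1 and 4 force the request $e(w,s)$ whenever its two objects are inserted before all $d$ members of $\Lambda_w$. This has probability $\binom{d+2}{2}^{-1}$. There are at least $L^{2d}/2$ such rankings, so
$$\mathbb E_{\mathcal U}[M_n]\ge\frac{L^{2d}}{2\,Q(n,d)}\binom{d+2}{2}^{-1}|S|=\Omega(n^{\gamma_d}).\qquad∎$$

On the line a cell has at most two facets, but a single gauge still rules out a logarithmic bound (see Appendix A.2).

**Theorem 2.** $W_1(n)\asymp\log^2n$.

## 4 Analysis of the sequential algorithm on an arbitrary embedding

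Let $d\ge2$. By Lemma 1, it suffices to bound $\mathbb E f(\sigma,T_m)$ for a uniformly random set $T_m$ of $m$ objects. We may assume that $m$ exceeds a suitable constant.

### 4.1 Arrangements and partitions

For a cell $C$ of an arrangement, let $|C|$ be its number of vertices. We use four published results.

* **Nets [9].** Draw $\lfloor m/2\rfloor$ independent uniform members of a finite set $\mathcal H$ of hyperplanes, and let $\epsilon=c_d(\log m)/m$ for a large enough constant $c_d$. With probability at least $1-1/m$, any two points strictly separated by more than $\epsilon|\mathcal H|$ members of $\mathcal H$ are strictly separated by a drawn member.
* **Zones [10].** In an arrangement of $t$ hyperplanes, the sum of $|C|$ over the cells met by any further hyperplane is $O(t^{d-1})$.
* **Squares [11].** The sum of $|C|^2$ over all cells is $O(t^d\log^{\lfloor d/2\rfloor-1}t)$.
* **Partitions [12].** Given $M$ points in $\mathbb R^d$ and an integer $2\le g<M$, the points can be divided into groups of between $g$ and $2g$ points, each enclosed in a simplex, so that every hyperplane crosses $O((M/g)^{1-1/d})$ of the simplices. To cross a simplex is to meet it without containing it.

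For each $\sigma\in\Sigma$ fix a reference point $r_\sigma$, and let $\nu$ be the uniform distribution on these points. Perturb the $N=\binom n2$ bisectors so that no $r_\sigma$ changes sides and the resulting arrangement $\mathcal H$ is *simple*: any $d$ hyperplanes meet in one point and no $d+1$ meet. We may also assume that none is parallel to the $z$-axis.

Let $H\subseteq\mathcal H$ consist of the hyperplanes of pairs in $T_m$. For each essential pair there is a segment $r_\sigma r_{\sigma'}$ that crosses the hyperplane of that pair and no other member of $H$.

### 4.2 The probability of a coarse cell

Let $\Delta$ be a generic open simplex containing every $r_\sigma$. Given $R\subseteq H$, a *chamber* is a nonempty intersection of $\Delta$ with a cell of $R$. Let $C(r)$ denote the chamber containing $r$.

**Lemma 5.** *With probability at least $1-1/m$ over $T_m$, there is a set $R\subseteq H$ with $|R|\le m$ such that, for every chamber $C$, every hyperplane $h$ and every $V\ge1$,*
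$$\nu(C)=\tilde O(|C|/m^d),\tag{1}$$
$$\nu\{r: h\text{ meets }C(r)\}=\tilde O(1/m),\tag{2}$$
$$\nu\{r:|C(r)|\ge V\}=\tilde O(1/V).\tag{3}$$
*The hidden factors are powers of $\log m$.*

*Proof.* Draw $\lfloor m/2\rfloor$ independent uniform pairs, and extend their union at random to a set of $m$ objects. By symmetry this set has the distribution of $T_m$. Let $R$ be the hyperplanes of the drawn pairs, and assume the net property holds.

A chamber $C$ is a simple polytope, so its barycentric subdivision has $d!\,|C|$ simplices. A hyperplane meeting the interior of one of them strictly separates two of its vertices. No member of $R$ does this, so $O(\epsilon N)$ members of $\mathcal H$ do. Since $\epsilon N\ge1$, the interior meets $O((\epsilon N)^d)$ cells of $\mathcal H$.

The points $r_\sigma\in C$ lie in distinct cells of $\mathcal H$, each of which meets one of these interiors. As $Q(n,d)\asymp N^d$, this gives (1).

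The chambers are cells of the arrangement formed by $R$ and the $d+1$ hyperplanes bounding $\Delta$. Now (2) follows from (1) and the zone theorem. Finally, (3) follows from (1) and
$$\sum_{|C|\ge V}|C|\le V^{-1}\sum_C|C|^2=\tilde O(m^d/V).\qquad∎$$

### 4.3 Cells with more than two facets in a group

We will divide $H\setminus R$ into groups. The next lemma shows that a small group seldom gives one cell more than two facets.

**Lemma 6.** *Let $G$ and $R$ be disjoint sets of hyperplanes forming a simple arrangement, with $|G|=g$ and $|R|\le m$. For a cell $D$ of $G\cup R$, let $t(D)$ count its facets that lie on members of $G$. Then*
$$\sum_D\big(t(D)-2\big)^+=O\Big(\sum_{j=2}^d g^jm^{d-j}\Big).$$

*Proof.* We use deletion and restriction, in the manner of [10]. For fixed $g$, let $X_d(m)$ be the largest value of the left side. An interval has at most two endpoints, so $X_1(m)=0$. Counting all incidences between cells and facets gives $X_j(0)=O(g^j)$.

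Suppose a new member $h$ of $R$ splits a cell $D$ into $D'$ and $D''$, and splits $t_0$ of the facets counted by $t(D)$. Then
$$t(D')+t(D'')=t(D)+t_0,\qquad t_0\le t(D'),\,t(D'')\le t(D).$$
Since $\phi(t)=(t-2)^+$ is convex,
$$\phi(t(D'))+\phi(t(D''))\le\phi(t(D))+\phi(t_0).$$
Each split facet gives a facet of $D\cap h$, which is a cell of the simple arrangement induced on $h$. Therefore $X_d(m)\le X_d(m-1)+X_{d-1}(m-1)$. Pascal's rule now gives $X_d(m)\le\sum_{j=2}^d\binom m{d-j}X_j(0)$. ∎

### 4.4 The expected number of essential pairs

**Lemma 7.** *Assume A1, $d\ge2$ and $\sigma\sim\mathcal U$. Then $\mathbb E f(\sigma,T_m)=\tilde O(m^{1-1/(2d-1)})$.*

*Proof.* Put $\lambda=m^{1/(2d-1)}$, so that the desired bound is $\tilde O(m/\lambda)=\tilde O(\lambda^{2d-2})$. Since $f<m$, the failure event of Lemma 5 contributes at most $1$. Fix $T_m$ and $R$ satisfying that lemma. By (3), points with $|C(r)|\ge\lambda$ contribute $\tilde O(m/\lambda)$.

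It remains to treat the $O(\log m)$ events
$$E_V=\{r:V\le|C(r)|<2V\},$$
where $V<\lambda$ is a power of two. Fix $V$. On $E_V$, essential hyperplanes belonging to $R$ support facets of $C(r)$, so there are only $O(\lambda)$ of them.

Represent the hyperplane $z=s\cdot x+c$ by the dual point $(s,c)$. Apply the partition theorem to $H\setminus R$ with $g=\lceil m/(\lambda V)\rceil$. For large $m$ we have $2\le g\le m<|H\setminus R|$. The number of groups is
$$K=O(m^2/g)=O(\lambda^{2d}V).$$
For a group $G$, let $D_G(r)$ be the cell of $G\cup R$ containing $r$. An essential hyperplane in $G$ meets $C(r)$ and supports a facet of $D_G(r)$. The number of essential hyperplanes in $G$ is therefore at most
$$2\cdot\mathbf 1\{\text{some }h\in G\text{ meets }C(r)\}+\big(t(D_G(r))-2\big)^+.\tag{4}$$

*The second term.* By (1), each cell $D$ of $G\cup R$ has $\nu(D\cap E_V)=\tilde O(V/m^d)$. By Lemma 6, the second term of (4), summed over groups and integrated over $E_V$, is
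$$\tilde O\big(K\cdot g^2m^{d-2}\cdot V/m^d\big)=\tilde O(gV)=\tilde O(m/\lambda).$$

*The first term.* Clip the enclosing simplices with a large box if they are unbounded. Each group then lies in a polytope with $O(1)$ vertices. Call the hyperplanes dual to these vertices the *corners* of the group. For a point $p=(x,z)$, let $\ell_p(s,c)=s\cdot x+c-z$.

Suppose a member of $G$ passes through a point $p\in C(r)$, but no corner of $G$ meets $C(r)$. At each vertex of the polytope, $\ell_p$ and $\ell_r$ then have the same nonzero sign. Both signs occur, because $\ell_p$ vanishes somewhere in the polytope. Hence the hyperplane $\{\ell_r=0\}$ crosses the simplex of $G$. For each $r$, this happens for $O(K^{1-1/d})$ groups.

By (2), the expected number of corners meeting $C(r)$ is $\tilde O(K/m)$. Also $\nu(E_V)=\tilde O(1/V)$ by (3). The first term of (4) therefore contributes
$$\tilde O\Big(\frac{K^{1-1/d}}{V}+\frac Km\Big)=\tilde O\big(\lambda^{2d-2}V^{-1/d}+\lambda V\big)=\tilde O(\lambda^{2d-2}),$$
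where the last step uses $V<\lambda$ and $d\ge2$. ∎

Substituting Lemma 7 into Lemma 1 gives the upper bound.

**Theorem 3.** *For every $d\ge2$, $W_d(n)=\tilde O(n^{1-1/(2d-1)})$. With Theorem 1, this gives $W_2(n)=n^{2/3}$ up to logarithmic factors.*

Theorems 1 and 3 also cover the binary search implementation of [1, Appendix A.1]. It is an insertion procedure that spends $O(\log k)$ requests on $\theta_k$, and none unless $\theta_k$ lies in an essential pair.

## 5 Other orders of objects and pairs

The argument for Theorem 1 breaks down if the markers are inserted first. Since the embedding is known, one might hope that a good order can always be computed from it. This hope fails, because an object can be a marker in one region of space and belong to the core in another. The proof is in Appendix A.3.

**Theorem 4.** *For every $\epsilon>0$ there are a dimension $D$ and a constant $c>0$ with the following property. For all large $n$, there is an embedding of $n$ objects in $\mathbb R^D$ satisfying A1 on which every insertion procedure has $\mathbb E_{\mathcal U}[M_n]\ge cn^{1-\epsilon}$.*

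The rule of requesting only ambiguous queries is not at fault. Applied to the pairs in random order, it is the selective sampling rule of Cohn, Atlas and Ladner [13]. Kumar et al. [14] state a logarithmic bound for this rule on generic arrangements, extending the analysis of [1]. We record the bound for contrast and claim no novelty for it. Appendix A.4 derives it from the zone theorem, without [1, Lemma 3].

**Proposition 1.** *Assume A1–2. If the $\binom n2$ pairs are examined in uniformly random order and only the ambiguous ones are requested, then $\mathbb E_{\mathcal U}[M_n]=O(\log n)$, with a constant depending only on $d$.*

## A Appendix

### A.1 Proof of Lemma 3

For $d=2,3$, with $\varphi$ denoting Euler's function,
$$\sum_{q\le P}\varphi(q)q^{d-2}\le|S|\le\sum_{q\le P}(q+1)^{d-1},$$
so $|S|\asymp P^d$. For $d\ge4$ we have $|S|\asymp P^{d-1}$. In both cases $|S|\asymp(P|S|)^{\gamma_d}$.

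Put $B=P^2$ if $d\le3$, and $B=P$ otherwise. Every nonzero difference $s-s'$ has the form $u/q$, with $u$ an integer vector and $0<\|u\|_\infty\le q\le B$. So if $(x,z)$ is not good, then $|u\cdot x|<B$ for some such $u$.

Fix $u$ and choose $x$ uniformly from $[L]^{d-1}$. Condition on all coordinates except one at which $|u_i|$ is largest. This shows that $|u\cdot x|<B$ has probability at most $3B/(L\|u\|_\infty)$. There are $O(t^{d-2})$ vectors with $\|u\|_\infty=t$, so the fraction of points that are not good is
$$O\Big(\frac BL\sum_{t\le B}t^{d-3}\Big).$$
This is $O(P^2\log P/L)$ for $d=2$, $O(P^4/L)$ for $d=3$, and $O(P^{d-1}/L)$ for $d\ge4$. Each is $O(P|S|/L)$. Taking $L$ to be a large constant multiple of $P|S|$ proves the lemma. ∎

### A.2 Proof of Theorem 2

The upper bound is Lemma 1 with $f\le2$.

For the lower bound, apply Lemma 2 to a single gauge with $L=\lfloor n/2\rfloor$ and $\eta<1/(4L+4)$, adding one negative constant if $n$ is odd. Marker $u$ and tick $v$ exchange places at $y=u+\eta v$. The points $u+\eta(v-\frac12)$ with $u\le L/2$ and $v\in[L]$ give a constant fraction of all rankings. Fix one such ranking $\sigma$.

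For $2\le\alpha\le L/2$ and $\beta\in[L]$, put $u'=u+\alpha-1$. Consider the markers $u,\dots,u'$ and the ticks $1,\dots,\beta$. With probability $1/(\alpha(\alpha+\beta))$, tick $\beta$ is inserted first among these $\alpha+\beta$ objects and marker $u'$ is inserted first among these markers.

The ranking at $u'+\eta(\beta+\frac12)$ differs from $\sigma$ on the pair formed by marker $u'$ and tick $\beta$. Every other pair on which they differ either contains one of the markers $u,\dots,u'-1$, or joins marker $u'$ to one of the ticks $1,\dots,\beta-1$. On the event above, all those other pairs are examined later. The comparison of marker $u'$ with tick $\beta$ is therefore requested.

The expected number of requests under $\sigma$ is thus at least
$$\sum_{2\le\alpha\le\sqrt L}\frac1\alpha\sum_{\beta=1}^L\frac1{\alpha+\beta}=\Omega(\log^2n).\qquad∎$$

### A.3 Proof of Theorem 4

Fix $d\ge4$ with $1/d\le\epsilon$. Let $F_1,\dots,F_m$ be the scores of the core and gauges in Section 3.3, so that $m\asymp L$. We take the witnesses of Lemma 4 after they have been moved to give strict rankings.

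*Assigning roles.* Call $(w,s)$ a *test* if $w$ is good and $s\in S$. The number of tests is $Z\asymp L^d|S|$. A set $I\subseteq[m]$ *passes* the test if it contains $e(w,s)$ and avoids $\Lambda_w$. Let $\Phi(I)$ count the tests passed.

Each score belongs to $e(w,s)\cup\Lambda_w$ for $O(Z/m)$ tests. For a marker or a constant $b_l$, the number is at most $L^{d-1}|S|$. For $a_{s,j}$ with $s=p/P$, we need $p\cdot x\equiv-j\pmod P$. This leaves at most $L^{d-1}\lceil L/P\rceil=O(L^{d-1}|S|)$ choices of $w$.

Fix $I$ of size $\lfloor m/2\rfloor$, and let $\pi$ be a uniform permutation of $[m]$. For large $m$, $\mathbb E\,\Phi(\pi I)\ge2^{-d-3}Z$. Exchanging two values of $\pi$ changes $\Phi(\pi I)$ by at most some $b=O(Z/m)$. Revealing the values one at a time therefore gives a martingale with increments at most $b$ in absolute value. Azuma's inequality bounds the probability of a downward deviation $t$ by $\exp(-t^2/(2mb^2))$. Hence
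$$\mathbb P\big(\Phi(\pi I)<2^{-d-4}Z\big)\le e^{-c'm}$$
for some $c'>0$ depending only on $d$.

Take $J=\lceil1/c'\rceil$ independent permutations. Since $2^me^{-Jc'm}<1$, there are $\pi_1,\dots,\pi_J$ such that
$$\max_{k\in[J]}\Phi(\pi_kI)\ge2^{-d-4}Z\quad\text{for every }I\text{ of size }\lfloor m/2\rfloor.\tag{5}$$

*The embedding.* Let $\hat F_i$ be the linear function on $\mathbb R^{d+1}$ with $\hat F_i(y,1)=F_i(y)$. Put $D=J(d+1)+1$, and write points of $\mathbb R^D$ as $(Y_1,\dots,Y_J,z)$ with $Y_k\in\mathbb R^{d+1}$. Give *main object* $i\in[m]$ the score
$$\sum_{k=1}^J\hat F_{\pi_k(i)}(Y_k).$$
Let $\iota_k(y)$ be the point with $Y_k=(y,1)$ and all other coordinates zero. At this point, object $i$ has score $F_{\pi_k(i)}(y)$. Call the $d$ coordinates occupied by $y$ *active*.

For a coordinate $X$ and a number $x_0$, a *small gauge at $X=x_0$* consists of the scores $A+X-x_0-\delta u$ and $A+\delta\eta v$ for $u,v\in[L]$. Here $A$ is a constant and $\delta>0$ is small. Add a small gauge at $0$ for each of the $D$ coordinates, and one at $1$ for the last coordinate of each $Y_k$. Choose the constants $A$ so that, on $[-1,L+1]^D$, these gauges and the block of main objects take values in disjoint intervals.

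There are $O(L)$ scores in all. As in Theorem 1, choose $P$ so that $L\asymp n$, and pad to $n$ scores with very negative constants. Every coefficient of $z$ is $0$ or $1$, so Lemma 2 applies.

Fix $k$. Displace each inactive coordinate of $\iota_k(y_{w,v})$ by one of the $L^2$ amounts $\delta(u'+\eta(v'-\frac12))$ with $u',v'\in[L]$. Apply the same displacement to the images of the witnesses. For small $\delta$, this does not change the order of the main objects at any of these points.

Different displacements rank the small gauges differently. A point and its witnesses rank the small gauges identically, since their inactive coordinates agree and their active coordinates exceed $1/2$. Thus each good $w$ gives $L^d\cdot L^{2(D-d)}$ rankings, and all these rankings are distinct. In each of them, the pairs $\pi_k^{-1}e(w,s)$ are essential once the objects $\pi_k^{-1}\Lambda_w$ are removed.

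*Counting requests.* Fix any insertion order. Let $I$ be its first $\lfloor m/2\rfloor$ main objects, and choose $k$ by (5). Apply Lemma 1 to the shortest initial segment containing $I$. Each test $(w,s)$ passed by $\pi_kI$ forces a request under each of the $L^{2D-d}$ rankings attached to $w$, and different $s$ force different requests. Therefore
$$\mathbb E_{\mathcal U}[M_n]\ge\frac{2^{-d-4}Z\,L^{2D-d}}{Q(n,D)}=\Omega(|S|)=\Omega(n^{1-1/d}).$$
Averaging over orders extends this to randomized procedures. ∎

### A.4 Proof of Proposition 1

Use the points $r_\sigma$ and the simple arrangement $\mathcal H$ of Section 4.1. For $1\le k<N$, let $R$ be the first $k$ hyperplanes in the random order and let $h$ be the next. If $h$ is requested, it meets the cell of $R$ containing $r_\sigma$.

Assign to each $\sigma$ a vertex of its cell in $\mathcal H$. Each vertex receives at most $2^d$ rankings, and $2^d\binom Nd/Q(n,d)=O(1)$. Let $B$ be an independent uniform $d$-subset of $\mathcal H$, with intersection point $p_B$. The probability of a request is then at most a constant times the probability that $p_B$ lies in the closure of a cell $C$ of $R$ met by $h$.

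The event $h\in B$ has probability $d/N\le d/k$. Otherwise $h$ meets some cell of $R\cup B$ inside $C$. Every such cell has $p_B$ as a vertex, since all hyperplanes of $B$ pass through $p_B$.

Condition on $h$ and on the set $R\cup B$, with $h\notin B$. By symmetry, $B$ is a uniform $d$-subset of this set, which has some size $t\ge k$. By the zone theorem, $p_B$ is a vertex of a cell met by $h$ with probability
$$O(t^{d-1})\Big/\binom td=O(1/k).$$
Summing over $k<N$ gives $\mathbb E_{\mathcal U}[M_n]=O(\log n)$. ∎
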